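\documentclass[prl,aps,twocolumn,twoside,nofootinbib]{revtex4-1}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=black]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{algm}{Algorithm}

\begin{document}

\title{Learning stabilizer states by cancelling amplitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of Montanaro's theorem that a pure stabilizer state of $n$ qubits can be learned from $O(n)$ copies, in time $O(n^3)$ and with exponentially small error probability, without measuring more than two copies jointly. The proof is a new analysis of an adaptive single-copy algorithm of Bittel et al., and consists of counting nonzero amplitudes.
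\end{abstract}

\maketitle

Tomography of a general state of $n$ qubits consumes exponentially many copies, but a state with a short description may be far cheaper to learn. Stabilizer states are a basic example. They are described by $\Theta(n^2)$ bits, and one copy yields at most $n$ bits~\cite{holevo73}, so the best one can hope for is a number of copies linear in $n$.

Aaronson and Gottesman attained this by measuring all the copies together~\cite{aaronson08}. Montanaro then proved that measurements on at most two copies at a time are enough, with $O(n)$ copies, running time $O(n^3)$ and exponentially small failure probability~\cite{montanaro17}. He computes the distribution of a Bell measurement on two copies, using the normal form of Dehaene and De Moor~\cite{dehaene03}, and shows that differences of outcomes are likely to span the stabilizer group up to signs. Gaussian elimination extracts a basis, and further measurements supply the signs. Fourier analysis can take the place of the normal form~\cite{gross21,hinsche26}, but one still reconstructs a subspace of $\F_2^{2n}$ and then finds the signs separately.

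More recently, Chang et al.\ have determined the optimal number of copies for unrestricted measurements, up to an additive constant~\cite{chang26}. Closest to this note is the work of Bittel, Eisert, Gong, Mele and Schatzki~\cite{bittel26}, who showed that $O(n)$ adaptive measurements of single copies suffice. Their algorithm builds, round by round, a circuit taking the unknown state to a computational basis state. Their proof follows the subspace of diagonal stabilizers through the circuit, using a duality between this subspace and the measurement outcomes. It ends with a tail bound for sums of geometric random variables.

We keep their algorithm and give it a more elementary analysis, which yields Montanaro's theorem in the following form.

\begin{thm}
\label{thm:main}
Let $\ket{\psi}$ be an unknown stabilizer state of $n$ qubits. From $10n+1$ copies, measured one at a time in adaptively chosen bases, one can find both a circuit preparing $\ket{\psi}$ up to phase and signed generators of its stabilizer group. This takes time $O(n^3)$, and the probability of failure is less than $2^{-n}$.
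\end{thm}

The idea is that two distinct measurement outcomes reveal a way of matching up all the nonzero amplitudes, so that matched amplitudes differ by a power of $i$. Letting the two members of each pair interfere removes a quarter of the nonzero amplitudes on average, and repeating this soon leaves only one. The argument needs no normal form, Fourier analysis or linear algebra over $\F_2$, and no separate treatment of signs. Its only probabilistic estimate is Markov's inequality.

\subsection{Preliminaries}

A {\em Pauli operator} is a tensor product of the matrices $I$, $X$, $Y$, $Z$, multiplied by a power of $i$. Any such operator $M$ flips a fixed set of bits: there is a string $d \in \{0,1\}^n$, and there are integers $k(z)$, such that
\begin{equation}
\label{eq:pauli}
M\ket{z} = i^{k(z)} \ket{z \oplus d} \quad \text{for all } z \in \{0,1\}^n.
\end{equation}
A state $\ket{\phi}$ is a {\em stabilizer state} if, for some group $G$ of Pauli operators, the vectors fixed by all of $G$ are exactly the multiples of $\ket{\phi}$. The CNOT gate and the gates
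\[ H = \frac{1}{\sqrt{2}}\begin{pmatrix} 1 & 1\\ 1 & -1 \end{pmatrix}, \qquad S = \begin{pmatrix} 1 & 0\\ 0 & i \end{pmatrix} \]
conjugate Pauli operators to Pauli operators, so they map stabilizer states to stabilizer states.

The {\em support} of $\sum_z \alpha_z \ket{z}$ is the set of $z$ with $\alpha_z \neq 0$. We write $e_j$ for the string whose only 1 is in position $j$. All measurements below are in the computational basis.

We need one fact about amplitudes. It is a weak consequence of the normal form of~\cite{dehaene03}, but we prove it directly by a standard averaging argument (compare~\cite{vandennest11}).

\begin{lem}
\label{lem:pair}
Let $x$ and $y$ lie in the support of a stabilizer state $\ket{\phi} = \sum_z \alpha_z \ket{z}$. For each $z$ there is an integer $k$ such that
\[ \alpha_{z \oplus x \oplus y} = i^k \alpha_z. \]
In particular, $|\alpha_y| = |\alpha_x|$, so measuring $\ket{\phi}$ gives a uniformly random element of its support.
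\end{lem}

\begin{proof}
The average of a finite group of unitaries is the orthogonal projector onto the vectors it fixes, so $\ket{\phi}\bra{\phi} = |G|^{-1} \sum_{M \in G} M$. The $(y,x)$ entry of the left-hand side is nonzero, so $\bra{y}M\ket{x} \neq 0$ for some $M \in G$. This $M$ satisfies (\ref{eq:pauli}) with $d = x \oplus y$. Now compare the coefficients of $\ket{z \oplus d}$ in $\ket{\phi} = M\ket{\phi}$. For the last claim, take $z = x$.
\end{proof}

\section{Learning stabilizer states}

We look for a circuit $U$ such that the support of $U\ket{\psi}$ is a single string $w$. One more measurement then reveals $w$, and $\ket{\psi} = U^\dag\ket{w}$ up to phase. Algorithm~\ref{alg:learn}, which is that of~\cite{bittel26} run for $5n$ rounds, constructs such a circuit with high probability.

\begin{figure}[ht]
\centering
\framebox{
\begin{minipage}{7.9cm}
\begin{algm}[Bittel et al.~\cite{bittel26}]
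\label{alg:learn}
\mbox{}
\begin{enumerate}
\item Start with the empty circuit $U$.
\item Perform $5n$ rounds, each as follows.
\begin{enumerate}
\item Measure two copies of $U\ket{\psi}$ separately, with outcomes $x$ and $y$. If $x = y$, end the round.
\item Let $j$ be the first position where $x$ and $y$ differ. Append to $U$ a CNOT from $j$ to every other position where they differ.
\item Pick $b \in \{0,1\}$ uniformly at random. Append $S^b$ and then $H$, both on qubit $j$.
\end{enumerate}
\item Measure one copy of $U\ket{\psi}$, with outcome $w$. Output $U$ and $w$.
\end{enumerate}
\end{algm}
\end{minipage}
}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one round, conditioned on everything before it. At its start $U\ket{\psi} = \sum_z \alpha_z\ket{z}$ is a stabilizer state. Let $N$ and $N'$ be the sizes of the support before and after the round.

Suppose that $d = x \oplus y$ is nonzero, and split $\{0,1\}^n$ into the pairs $\{z, z \oplus d\}$ with $z_j = 0$. By Lemma~\ref{lem:pair}, the state is a sum of $N/2$ nonzero terms
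\[ \alpha_z \left( \ket{z} + i^k \ket{z \oplus d} \right), \]
where $k$ may depend on $z$. The CNOT gates fix $\ket{z}$ and send $\ket{z \oplus d}$ to $\ket{z \oplus e_j}$. After $S^b$ and $H$, the term has therefore become
\[ \frac{\alpha_z}{\sqrt{2}} \left( (1 + i^{k+b}) \ket{z} + (1 - i^{k+b}) \ket{z \oplus e_j} \right). \]
Different terms still have disjoint supports. One of the two amplitudes vanishes if $k+b$ is even, and neither does if it is odd. So each of the $N/2$ terms loses an amplitude with probability $1/2$.

If $x = y$, nothing changes, and by Lemma~\ref{lem:pair} this has probability $1/N$. The expected loss in the round is thus $(1 - 1/N) \cdot N/4 = (N-1)/4$. Equivalently,
\begin{equation}
\label{eq:contract}
\E[N' - 1] = \tfrac{3}{4}\,(N - 1).
\end{equation}
Let $N_t$ be the size of the support after $t$ rounds, so that $1 \le N_t \le 2^n$. The output is correct whenever $N_{5n} = 1$. By Markov's inequality, (\ref{eq:contract}) and the bound $(3/4)^5 < 1/4$,
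\begin{align*}
\Pr[N_{5n} \ge 2] &\le \E[N_{5n} - 1]\\
&= (3/4)^{5n} (N_0 - 1) < 2^{-n}.
\end{align*}

It remains to count resources. A round adds at most $n+1$ gates, so $U$ always has $O(n^2)$ gates. Running it on each of the $10n+1$ copies takes time $O(n^3)$ in total. The stabilizer group of $U^\dag\ket{w}$ is generated by the $n$ operators $(-1)^{w_l} U^\dag Z_l U$, where $Z_l$ is $Z$ on qubit $l$. We compute each by conjugating one gate at a time. A gate changes at most two tensor factors and the sign, so this also takes time $O(n^3)$ in total.
\end{proof}

The same calculation shows that $\lceil \log_{4/3}(2^n/\delta) \rceil$ rounds give failure probability at most $\delta$, for any $0 < \delta < 1$. For fixed $\delta$ this is about $2.41n$ rounds, against $2n + O(\sqrt{n})$ from the finer tail estimate in~\cite{bittel26}. Bell sampling also retains practical advantages: the algorithm of~\cite{montanaro17} needs only $5n+2$ copies and $O(n^2)$ quantum gates, and is adaptive only when it measures the signs.

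The quantity tracked in~\cite{bittel26}, the codimension of the space of diagonal stabilizers, is equal to $\log_2 N$. Working with $N$ itself saves effort twice. First, there is no need to check that old diagonal stabilizers survive a round and that a new one appears, as the cancellation can be read off from a pair of amplitudes. Second, $N-1$ shrinks in expectation by exactly the same factor at every stage, so no waiting times have to be analysed. Deducing a running time from a relation such as (\ref{eq:contract}) is known as multiplicative drift analysis~\cite{doerr12}.

Seen in this way, Algorithm~\ref{alg:learn} resembles the method of Gleinig and Hoefler~\cite{gleinig21} for preparing a known sparse state, which merges two nonzero amplitudes at a time until one is left. For a stabilizer state, Lemma~\ref{lem:pair} lets a single short circuit work on all the pairs at once, and two samples are enough to find the pairing.

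\begin{thebibliography}{99}

\bibitem{holevo73}
A.~S. Holevo.
Bounds for the quantity of information transmitted by a quantum communication channel.
{\em Problemy Peredachi Informatsii} 9(3), 3 (1973).

\bibitem{aaronson08}
S.~Aaronson and D.~Gottesman.
Identifying stabilizer states.
Talk at the Perimeter Institute (2008).

\bibitem{montanaro17}
A.~Montanaro.
Learning stabilizer states by Bell sampling.
arXiv:1707.04012 (2017).

\bibitem{dehaene03}
J.~Dehaene and B.~De Moor.
Clifford group, stabilizer states, and linear and quadratic operations over GF(2).
{\em Phys. Rev. A} 68, 042318 (2003). arXiv:quant-ph/0304125.

\bibitem{gross21}
D.~Gross, S.~Nezami and M.~Walter.
Schur--Weyl duality for the Clifford group with applications: property testing, a robust Hudson theorem, and de Finetti representations.
{\em Commun. Math. Phys.} 385, 1325 (2021).

\bibitem{hinsche26}
M.~Hinsche, J.~Eisert and J.~Carrasco.
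Abelian state hidden subgroup problem: learning stabilizer groups and beyond.
{\em PRX Quantum} 7, 020337 (2026). arXiv:2505.15770.

\bibitem{chang26}
R.~Chang, M.~C. Caro, M.~Larocca and M.~West.
Sample-optimal learning of stabilizer states.
arXiv:2609.10974 (2026).

\bibitem{bittel26}
L.~Bittel, J.~Eisert, W.~Gong, A.~A. Mele and L.~Schatzki.
Adaptivity is all you need: optimal stabilizer learning using just single-copy measurements.
arXiv:2610.02031 (2026).

\bibitem{vandennest11}
M.~Van den Nest.
A monomial matrix formalism to describe quantum many-body states.
{\em New J. Phys.} 13, 123004 (2011).

\bibitem{doerr12}
B.~Doerr, D.~Johannsen and C.~Winzen.
Multiplicative drift analysis.
{\em Algorithmica} 64, 673 (2012).

\bibitem{gleinig21}
N.~Gleinig and T.~Hoefler.
An efficient algorithm for sparse quantum state preparation.
In {\em Proc. 58th ACM/IEEE Design Automation Conference}, 433 (2021).

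\end{thebibliography}

\end{document}
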